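# Asynchronous Mode Changes upon Multiprocessor Platforms: A Counterexample to AM-MSO and the Speedup Needed to Make It Safe

Claude

*Autonomous unpublished manuscript*

## Abstract

The mode-change protocol AM-MSO enables new-mode tasks each time the old mode frees a processor, provided that the enabled tasks are schedulable on the processors freed so far. We show that this rule is unsafe, even with an exact schedulability test. On two identical processors, its validity test accepts an application that no protocol can schedule.

We then ask how much faster the processors must run than the test assumes. For constrained-deadline sporadic tasks on $m$ identical processors, the required speedup is $(1+o(1))\ln m/\ln\ln m$ under global EDF. Under global Deadline Monotonic it lies between $\ln m$ and $\log_2 m+12$. For fixed task priorities, its supremum over $m$-processor uniform platforms is exactly $m$. Finally, on identical platforms, a deterministic online scheduler with processor sharing makes the same enabling rule safe at speedup $e$. No smaller constant works for all $m$ while old-mode jobs keep their priority.

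## 1 Introduction

A multi-mode real-time application executes a different task set in each of its operating modes. When it changes mode, the unfinished jobs of the old mode must still meet their deadlines, and the tasks of the new mode must start within prescribed delays. A *synchronous* protocol waits for all the old jobs to finish. An *asynchronous* protocol starts some new tasks earlier.

On a multiprocessor, the old jobs vacate the CPUs one at a time. The asynchronous protocol AM-MSO, presented by Nélis, Meumeu Yomsi, Andersson and Goossens [1], exploits this. When $k$ CPUs are free, it enables further tasks as long as the enabled set remains schedulable on those $k$ CPUs.

However, a schedulability test assumes that the $k$ CPUs have always been available. The tasks enabled earlier have been running on fewer CPUs, and they may carry a backlog that could never arise on $k$. This paper shows that the backlog causes deadline misses and measures the speed needed to absorb it.

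### 1.1 Related work

Real and Crespo [4] survey uniprocessor mode changes, for which Tindell et al. [5] showed an early analysis to be optimistic. AM-MSO was introduced for identical platforms in [2], extended to uniform platforms under the name AUM-MSO in [3], and treated in full in [1]. The later protocols of [6, 7] are synchronous. We know of no earlier counterexample to AM-MSO and of no speedup bound for it.

Three other lines of work are close to ours.

- On a fixed identical platform, EDF at speed $2-1/m$ schedules every feasible job set [8]. We show that no constant suffices when the platform and the task set grow together. Our EDF analysis starts from the standard extension of a busy window, as in Baker [9].
- Bansal, Kimbrel and Pruhs [10] and Devanur et al. [11] study capacity that follows the needs of the jobs released so far. The optimal factor is $e$ for one variable-speed processor [10] and for unit jobs on parallel machines [11], and EDF attains it in both cases. Our lower bound of $e$ adapts their instance. With sequential jobs of different sizes, we show that EDF needs an unbounded factor while another scheduler still attains $e$.
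- Geometric thresholds with a random offset are a classical tool in online algorithms [12]. We use them in Section 8, and we remove the randomness by averaging schedules.

### 1.2 Contribution and paper organization

Section 2 gives the model. Section 3 presents the counterexample and defines the required speedup. Section 4 collects the constructions used for lower bounds. Sections 5, 6 and 7 treat EDF on identical platforms, Deadline Monotonic on identical platforms, and fixed task priorities on uniform platforms. Section 8 determines how much a different scheduler can gain on identical platforms. Section 9 lists what remains open.

Our counterexample concerns the deadlines of new-mode jobs. It does not affect the synchronous protocol SM-MSO or the makespan bounds of [1].

## 2 Models of computation and specifications

### 2.1 Application specifications

Each mode is a finite set of independent sporadic tasks $\tau_i=\langle C_i,D_i,T_i\rangle$ with $D_i\le T_i$. Once enabled, $\tau_i$ may release jobs at any times that are at least $T_i$ apart. Each job needs at most $C_i$ units of work, is due $D_i$ after its release, and runs on at most one CPU at a time. A job is *active* from its release until its completion.

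A task set is *schedulable* by a scheduler on a platform if no legal job sequence causes a deadline miss. Subsets of a schedulable set are schedulable. As in [1], every mode is assumed schedulable by its own scheduler on the whole platform.

### 2.2 Platform specifications

A uniform platform $\pi$ has CPUs of speeds $0<s_1\le\dots\le s_m$. We write $\pi^k$ for its $k$ slowest CPUs, and we set

$$\sigma_k=s_1+\dots+s_k,\qquad h(\pi)=\sum_{k=1}^m\frac{s_k}{\sigma_k}.$$

On an identical platform all speeds equal 1, and $h(\pi)$ is the harmonic number $H_m=\sum_{k\le m}1/k$.

### 2.3 Scheduler specifications

Schedulers are global and preemptive, and preemptions and migrations are free. Except in Section 8, they run the highest-priority active jobs, with higher priorities on faster CPUs.

A Fixed-Job-Priority (FJP) scheduler sets the priority of a job at its release. EDF does so by absolute deadline. A Fixed-Task-Priority (FTP) scheduler uses one order of the tasks. Deadline Monotonic (DM) orders them by relative deadline. Ties are broken by any fixed rule.

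### 2.4 Mode transition specifications

A mode change request disables the old tasks. Their active jobs, called *rem-jobs*, must still complete. Each new task has a *transition deadline*, measured from the request, by which it must be enabled. A protocol is *valid* for an application if it meets all job deadlines and all transition deadlines. We consider one transition at a time.

## 3 The asynchronous protocol AM-MSO

### 3.1 Description of the protocol

AM-MSO gives rem-jobs priority over new-mode jobs. Let $t_k$ be the first time at which $k$ CPUs are free of rem-jobs. These CPUs form $\pi^k$, up to renaming CPUs of equal speed. We call $[t_k,t_{k+1})$ *stage $k$*, with $t_{m+1}=\infty$. CPUs freed simultaneously are handled one after another, which gives empty stages.

At time $t_k$, the protocol scans the disabled new tasks in order of transition deadline. It enables a task if this task and those already enabled are together schedulable on $\pi^k$. Hence the sets $E_k$ of tasks enabled in stage $k$ satisfy

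$$E_1\subseteq\dots\subseteq E_m,\qquad E_k\text{ is schedulable on }\pi^k.\tag{1}$$

The validity test of [1, Section 4.2] simulates these scans at upper bounds on the times $t_k$. It accepts if every task is enabled by its transition deadline.

Lemma 3 of [1] shows that a *fixed* task set remains schedulable when faster CPUs are added. It does not cover tasks that are added while older jobs are active.

### 3.2 A counterexample

**Example 1.** Take two identical CPUs. The old mode consists of $\langle1,1,20\rangle$ and $\langle L,L,20\rangle$. The new mode is as follows.

| Tasks | Parameters | Transition deadline |
|---|---|---|
| two long tasks | $\langle6,12,20\rangle$ | $1$ |
| two short tasks | $\langle C,D,20\rangle$ | $L$ |

Variant A has $(C,D,L)=(1,4,7)$, and variant B has $(C,D,L)=(2,2,11)$. The reverse transition has arbitrarily large transition deadlines.

**Theorem 1.** *Under EDF and under DM, the validity test of AM-MSO with an exact schedulability test accepts both variants. In variant A, AM-MSO misses a deadline. For variant B, no valid protocol exists.*

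*Proof.* On one CPU the two long tasks are schedulable. No short task can be added, since a simultaneous release would require more than 12 units of work within 12 time units.

On two CPUs, give the short tasks priority, as DM does. Their jobs never wait. A long job waits only while some short job runs, so it completes within $6+2C=12-D$ of its release. A short job that is active together with a long job therefore has the earlier deadline. Thus EDF also gives the short jobs priority, and both schedulers meet all deadlines.

The bounds of [1] on $t_1$ and $t_2$ are $1$ and $L$. The long tasks are enabled at $t_1$ and the short ones at $t_2$, so the test accepts.

Now let both old tasks release jobs at time 0, when the mode change is requested. Release the long jobs at time 1 and the short jobs at time $L$.

In variant A, one long job runs during $[1,7]$. The short jobs occupy both CPUs during $[7,8]$. The other long job runs during $[8,14]$ and misses its deadline 13.

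In variant B, these releases are legal under every protocol that meets the transition deadlines. They require $1+11+12+4=28$ units of work during $[0,13]$, and the platform supplies 26. ∎

The failure does not depend on using an exact test. The usual EDF density test $\sum_i C_i/D_i\le k-(k-1)\max_i C_i/D_i$ [13] makes the same decisions in variant A. Also, if a third CPU is held by a sufficiently long rem-job, the miss occurs before the transition ends.

### 3.3 The required speedup

**Definition 1 (Safe speedup).** A run at *speedup* $\alpha\ge1$ uses speeds $\alpha s_1,\dots,\alpha s_m$, while schedulability is still evaluated at speeds $s_1,\dots,s_m$. The speedup is *safe* for a scheduler $\mathcal S$ on $\pi$ if AM-MSO, with an exact test, misses no new-mode deadline in any application. The infimum of the safe speedups is $\alpha_{\mathcal S}(\pi)$, written $\alpha_{\mathcal S}(m)$ for $m$ identical CPUs. For $\alpha_{\rm FTP}$, safety is required under every task order.

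Our upper bounds use only (1), so they also hold when the exact test is replaced by a sufficient one.

For lower bounds we may choose any times $0<t_1<\dots<t_m$. To obtain them, take $m$ old tasks with long deadlines and with priorities increasing in $k$. Let the $k$th release a job of size $\alpha s_kt_k$ at time 0. This job stays on a CPU of speed $\alpha s_k$ until $t_k$. We may also choose any scan order, by using distinct transition deadlines large enough for the validity test to accept.

## 4 Some basic results for the lower bounds

Our constructions use many tasks with a small execution time $\eta$. Lemma 1 shows that such tasks miss deadlines only near overload. Lemma 2 uses it to defeat fixed task priorities. Lemma 3 uses it to control which tasks are enabled under EDF. Put $\kappa=m+\sigma_m/s_1$, which equals $2m$ on an identical platform.

**Lemma 1.** *Let an FJP scheduler run jobs of size at most $\eta$ on the fixed platform $\pi^k$. Suppose that a job $J$, released at $r$, is unfinished at $d>r$. Then there is $a\le r$ such that, for every $t\in(a,d]$, the jobs released in $[a,t)$ with priority at least that of $J$ have total size greater than $\sigma_k(t-a)-\kappa\eta$.*

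*Proof.* Delete the jobs of lower priority, which does not affect the others. Let $a\le r$ be the earliest time such that all CPUs are busy throughout $[a,r)$. Fewer than $k$ jobs released before $a$ are still active at $a$.

During $[r,d)$, the job $J$ runs whenever some CPU is idle. Such instants therefore have total length less than $\eta/s_1$. So more than $\sigma_k(t-a-\eta/s_1)$ units of work are executed in $[a,t)$. At most $(k-1)\eta$ of them belong to jobs released before $a$. ∎

**Lemma 2.** *On any uniform platform $\pi$, no speedup $\alpha<h(\pi)$ is safe for DM. This holds even if all new tasks have equal execution times and satisfy $D_i=T_i$.*

*Proof.* Choose $\lambda<1$ and $P$ with $1<P<\lambda h(\pi)/\alpha$. Let $\eta$ be small and put $N_k=\lfloor\sigma_k/\eta-\kappa\rfloor$. The new mode has one task $v=\langle\eta,P,P\rangle$ and $N_m-1$ tasks $\langle\eta,1,1\rangle$. The task $v$ has the lowest priority and is scanned first.

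Any $N_k$ of these tasks are schedulable on $\pi^k$. Otherwise Lemma 1 with $t=a+1$ would give more than $\sigma_k-\kappa\eta\ge N_k\eta$ units of work released in $[a,a+1)$. This is impossible, as each task releases at most one job there. Hence the new mode is schedulable on $\pi$, $v\in E_1$, and $|E_k|\ge N_k$.

Let each task release a job when it is enabled. Put $\ell_k=\lambda s_k/(\alpha\sigma_k)$, let stage $k<m$ have length $\ell_k$, and let $t^*=t_m+\ell_m$.

At any time before $t^*$ in stage $k$, the new-mode work executed so far is at most $\sum_{i\le k}\alpha\sigma_i\ell_i=\lambda\sigma_k$. The tasks other than $v$ have released at least $\sigma_k-(\kappa+2)\eta$ units. For small $\eta$ the difference is at least $m\eta$, so at least $m$ of their jobs are active.

Thus $v$ does not run before $t^*$. Since $t^*-t_1=\lambda h(\pi)/\alpha>P$, it misses its deadline. ∎

Under EDF we shall need tasks with several deadlines. The scan may enable a task earlier than intended, and that task could then exclude others. The next lemma shows that the intended tasks are still enabled in time.

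**Lemma 3.** *Let $1\ge D_1\ge\dots\ge D_m>0$ and $w_1,\dots,w_m\ge0$ satisfy*

$$\sum_{i=l}^k w_i<kD_l\qquad(1\le l\le k\le m).\tag{2}$$

*Let the new mode consist of $v=\langle1,3,10\rangle$ and groups $G_k$ of $\lfloor w_k/\eta\rfloor$ small tasks $\langle\eta,D_k,10\rangle$, scanned in the order $v,G_1,\dots,G_m$. For sufficiently small $\eta$, this mode is EDF-schedulable on $m$ identical CPUs, and AM-MSO with an exact test gives $E_k\supseteq\{v\}\cup G_1\cup\dots\cup G_k$.*

*Proof.* For a set $A$ of small tasks, let $W_A(x)$ be the total execution time of its tasks with relative deadline at most $x$. Define

$$\operatorname{slack}_k(A)=\min_{D_m\le x\le1}\bigl(kx-W_A(x)\bigr).$$

A simultaneous release shows that $\operatorname{slack}_k(A)\ge0$ is necessary for schedulability on $k$ CPUs.

*Step 1: if $\operatorname{slack}_k(A)\ge2m\eta$, then $A\cup\{v\}$ is schedulable on $k$ CPUs.*

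First take $A$ alone. Consider the jobs whose release and deadline both lie in an interval of length $x\ge D_m$. Their total size is at most $W_A(x)$ if $x\le1$, and at most $xW_A(1)$ otherwise. In both cases it is at most $kx-2m\eta$. Lemma 1, with $t=d$ a missed deadline, therefore excludes a miss.

Now add $v$ at the lowest priority. In the two time units after a release of $v$, the small tasks execute at most $W_A(1)\le k$ units. So the job of $v$ waits for at most one time unit and completes within two. Every small job that is active together with it then has an earlier deadline. Hence this schedule is the EDF schedule.

*Step 2: the scan enables a prefix and little else.*

Put $\delta_k=3mk\eta$. Let $P_k$ be the longest prefix of the small tasks, in scan order, with $\operatorname{slack}_k(P_k)\ge\delta_k$. An additional CPU raises every slack by at least $D_m$. So for small $\eta$ these prefixes exist and $P_{k-1}\subseteq P_k$. By (2), $P_k$ contains $G_1,\dots,G_k$ for small $\eta$.

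By Step 1, $v\in E_1$. Let $A_k=E_k\setminus\{v\}$ and $A_0=P_0=\emptyset$. We prove by induction that

$$P_k\subseteq A_k,\qquad \eta\,|A_k\setminus P_k|\le\delta_k+\eta.$$

The induction hypothesis gives

$$\operatorname{slack}_k(P_k\cup A_{k-1})\ge\delta_k-\delta_{k-1}-\eta\ge2m\eta.$$

By Step 1, the scan at $t_k$ enables every remaining task of $P_k$.

If $P_k$ contains all small tasks, the second claim is trivial. Otherwise let $q$ be the next task. Adding $q$ to $P_k$ brings the slack below $\delta_k$. So $kx-W_{P_k}(x)<\delta_k+\eta$ for some $x$ at least as large as the relative deadline of $q$. Every small task outside $P_k$ has relative deadline at most $x$. The second claim now follows from $\operatorname{slack}_k(A_k)\ge0$.

Finally, $P_m$ contains all small tasks, so Step 1 shows that the whole mode is schedulable. ∎

## 5 Identical platforms and FJP schedulers

We first observe that no bound covers all FJP schedulers. We then prove matching lower and upper bounds for EDF.

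**Observation 1.** *For every $\alpha\ge1$, there is an FJP scheduler for which $\alpha$ is unsafe on two identical CPUs.*

*Proof.* Let $L=\alpha(\alpha+1)$. Scan the tasks $\tau_1=\langle L,3L,10L\rangle$, $\tau_2=\langle\alpha,3L,10L\rangle$ and $\tau_3=\langle1,1,10L\rangle$ in this order. Use the priorities $\tau_3>\tau_1>\tau_2$, with one exception: a job of $\tau_3$ released exactly $\alpha$ after a simultaneous release of $\tau_1$ and $\tau_2$ has the lowest priority.

On two unit-speed CPUs the exception is harmless, because the job of $\tau_2$ has already finished. So all three tasks are schedulable there. On one CPU, $\{\tau_1,\tau_2\}$ is schedulable and $\tau_3$ cannot be added.

Release $\tau_1$ and $\tau_2$ at $t_1$, and $\tau_3$ at $t_2=t_1+\alpha$. At speedup $\alpha$, the first two jobs occupy both CPUs throughout $[t_2,t_2+1)$. The third misses its deadline. ∎

### 5.1 Lower bound for EDF

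**Lemma 4.** *On $m$ identical CPUs, a speedup $\alpha$ is unsafe for EDF if $\alpha(2+\ln\alpha)<H_m$.*

*Proof.* Choose $\lambda<1$ with $\alpha(2+\ln\alpha)<\lambda^3H_m$. Put $x_1=3$ and, for $1\le k\le m$,

$$D_k=\lambda\min(1,x_k),\qquad w_k=\lambda D_k,\qquad x_{k+1}=x_k-\frac{\lambda w_k}{\alpha k}.$$

The $x_k$ are positive and decreasing. Condition (2) holds because $\sum_{i=l}^kw_i\le\lambda kD_l$. Use the mode of Lemma 3, with $t_k=d-x_k$ for $k\le m$ and some $d>3$.

Release a job of $v$ at $t_1$. Its deadline is $d$. Release one job of each task of $G_k$ at $t_k$. All these small jobs are due before $d$.

At any time before $d-x_{k+1}$ in stage $k$, at most $\lambda\sum_{i\le k}w_i$ units of new-mode work have been executed. The small tasks have released at least $\sum_{i\le k}w_i-m\eta$ units. For small $\eta$, at least $m$ small jobs are therefore active. So $v$ does not run before $d-x_{m+1}$.

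Let $\varphi(x)=\int_1^x dy/\min(1,y)$. Then $\varphi(3)=2$, and

$$\varphi(x_k)-\varphi(x_{k+1})\ge\frac{x_k-x_{k+1}}{\min(1,x_k)}=\frac{\lambda^3}{\alpha k}.$$

Summing gives $\varphi(x_{m+1})\le2-\lambda^3H_m/\alpha<-\ln\alpha=\varphi(1/\alpha)$. Hence $v$ receives at most $\alpha x_{m+1}<1$ units of work by its deadline. ∎

### 5.2 Upper bound for EDF

The next lemma shows that the number of CPUs must grow very quickly as a missed deadline approaches.

**Lemma 5.** *Let $0<\varepsilon\le1$ and $\alpha>16/\varepsilon$. If (1) holds and EDF misses a new-mode deadline at speedup $\alpha$ on $m$ identical CPUs, then*

$$\ln(4m)\ge\frac{\alpha-16/\varepsilon}{1+\varepsilon}\left(\ln\frac{\varepsilon\alpha}{8}-\frac12\right).$$

*Proof.* Let $J$ be the first job to miss, at time $d$, and delete all jobs of lower priority. We measure time backwards, so that *position* $x$ means time $d-x$. Let $k(x)$ be the number of CPUs available to the new mode at position $x$. It is non-increasing in $x$ and is zero before stage 1.

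Jobs released at positions in $[b,a]$ belong to $E_{k(b)}$, and they are due by $d$. By (1),

$$\text{the work released at positions in }[b,a]\text{ is at most }a\,k(b).\tag{3}$$

Also, a single job released at position $x$ has size at most $x$.

*Step 1: a window that is almost always busy.*

Call $x$ *saturated* if $k(x)\ge1$ and all $k(x)$ CPUs are busy. Let $\chi$ be the indicator of the saturated positions, and let $N(x)=\int_0^x(1-\chi)$. At an unsaturated position, every active job runs.

Let $X$ be the largest position with $N(X)\le2X/\alpha$. It exists because $N$ is continuous and eventually has slope 1. It is positive because the release position of $J$ satisfies the inequality.

Suppose that a job released at $x>X$ is still active at $X$. Then

$$x\ge\alpha\bigl(N(x)-N(X)\bigr)>2(x-X),$$

so $x<2X$. Define $F(b)=\int_b^Xk(x)\chi(x)\,dx$. It follows that $\alpha F(b)$ is at most the work released at positions in $[b,2X]$.

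*Step 2: a growth inequality.*

Put $\gamma=1+\varepsilon$ and $b_0=4X/(\varepsilon\alpha)$, and fix $b\in[b_0,X/2]$. Let $y_i=\gamma^ib$, and let $I\ge1$ be the last index with $y_I\le X$. Apply (3) to the intervals $[y_i,y_{i+1}]$ for $i<I$ and to $[y_I,2X]$. This gives

$$\alpha F(b)\le\gamma b\,k(b)+2\gamma\sum_{i=1}^Iy_i\,k(y_i).$$

The interval $[y_{i-1},y_i]$ has length $\varepsilon y_i/\gamma\ge4X/\alpha$. At least half of it is therefore saturated, and

$$F(y_{i-1})-F(y_i)\ge\frac{\varepsilon}{2\gamma}\,y_i\,k(y_i).$$

Summing over $i$ and using $4\gamma^2\le16$, we obtain

$$(\alpha-16/\varepsilon)\,F(b)\le\gamma b\,k(b).\tag{4}$$

*Step 3: integration.*

We have $F(b_0)\le mX$ and $F(X/2)\ge X/2-N(X)\ge X/4$. Since $F'=-k\chi$ almost everywhere, (4) gives

$$\ln(4m)\ge\int_{b_0}^{X/2}\frac{k(b)\chi(b)}{F(b)}\,db\ge\frac{\alpha-16/\varepsilon}{\gamma}\int_{b_0}^{X/2}\frac{\chi(b)}{b}\,db.$$

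The last integral is at least $\ln\frac{X}{2b_0}-\frac{N(X)}{b_0}\ge\ln\frac{\varepsilon\alpha}{8}-\frac12$. ∎

**Theorem 2.** *On identical platforms, $\alpha_{\rm EDF}(m)=(1+o(1))\dfrac{\ln m}{\ln\ln m}$ as $m\to\infty$.*

*Proof.* Lemma 4 gives the lower bound. For the upper bound, apply Lemma 5 with $\varepsilon=1/\ln\alpha$. Every sufficiently large unsafe $\alpha$ then satisfies $(1-o(1))\,\alpha\ln\alpha\le\ln(4m)$, where the error term vanishes as $\alpha\to\infty$. ∎

## 6 Identical platforms and FTP schedulers

Lemma 2 gives $\alpha_{\rm DM}(m)\ge H_m$. This section proves an upper bound within a factor $1/\ln2+o(1)$ of it. Lemma 6 derives a necessary condition for schedulability, and Lemma 7 turns this condition into a potential function.

**Lemma 6.** *Let a task set be FTP-schedulable on $k$ identical CPUs. Suppose that $D_j=1$ and that every task in the set $A$ of tasks with higher priority than $\tau_j$ has $C_i\le1$. Then*

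$$\sum_{i\in A}\bigl(1-2^{-C_i}\bigr)\le k\qquad\text{and}\qquad\sum_{i\in A}C_i\le2k.$$

*Proof.* Sort $A$ by non-increasing $C_i$. Cut the list into blocks, closing a block as soon as its total execution time reaches 1.

There are at most $k-1$ closed blocks. Otherwise, in each of $k$ blocks, release the first job at time 0 and each further job $C_i$ after its predecessor $\tau_i$. A job of size $C_i$ stays active for at least $C_i$. So $k$ higher-priority jobs are active throughout $[0,1)$, and a job of $\tau_j$ released at 0 misses its deadline.

For $0\le C\le1$ we have $2^C\le1+C$, and hence $1-2^{-C}\le C/(1+C)$. A closed block with smallest element $p$ has total execution time less than $1+p$. It therefore contributes less than 1 to the first sum, and so does the unclosed remainder. This proves the first inequality. The second follows from $1-2^{-C}\ge C/2$ on $[0,1]$. ∎

**Lemma 7.** *Suppose that (1) holds on $m$ identical CPUs for an FTP order in which $C_i\le D_j$ whenever $\tau_i$ has higher priority than $\tau_j$. Then no new-mode deadline is missed at any speedup $\alpha\ge\log_2m+12$.*

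*Proof.* Suppose otherwise, and let $J$ be the first job to miss. Normalize its release time to 0 and its relative deadline to 1. Then stretch time by $\alpha$. The CPUs now have unit speed, $J$ is due at $\alpha$, and releases of $\tau_i$ are at least $\alpha T_i$ apart.

The job $J$ runs for less than one time unit, so it waits for a total time $B>\alpha-1$. Index the instants at which it waits by the accumulated waiting time $u\in[0,B)$. At instant $u$, let $k(u)$ be the number of available CPUs, and let $A(u)$ be the set of enabled tasks of higher priority. All $k(u)$ CPUs run jobs of $A(u)$. By (1), Lemma 6 applies to $A(u)$ and $k(u)$, and also $\sum_{i\in A(u)}C_i/T_i\le k(u)$.

Call a job *primary* if it is the first job that its task releases at or after time 0. Over the waiting instants before $u$, let $z_i(u)$ be the work executed on the primary job of $\tau_i$. Let $R(u)$ be the work executed on all non-primary jobs over the same instants.

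*Step 1: non-primary work.*

Each task has at most one job released before 0 and active at 0. By Lemma 6, these jobs contribute at most $2k(0)$.

Let $u_i$ be the waiting time accumulated when $\tau_i$ is enabled, with $u_i=0$ if it is enabled by time 0. By instant $u$, this task has released at most $(u-u_i+1)/(\alpha T_i)$ jobs after its primary job. Multiplying by $C_i$, summing, and using the utilization bound gives

$$R(u)\le2k(0)+\frac1\alpha\int_0^uk(y)\,dy+\frac{k(u)}\alpha.\tag{5}$$

*Step 2: the potential.*

Define

$$\Psi(u)=\sum_{i\in A(u)}\bigl(2^{z_i(u)-C_i}-2^{-C_i}\bigr),\qquad Y=\frac{\Psi'}{\ln2}+R'.$$

The function $\Psi$ is continuous, since new terms enter with value zero, and it is piecewise differentiable. A running primary job contributes $2^{z_i-C_i}\in[\frac12,1]$ to $Y$, and any other running job contributes 1. Thus $k/2\le Y\le k$. Moreover, Lemma 6 gives

$$Y\ge k-\sum_{i\in A(u)}\bigl(1-2^{z_i-C_i}\bigr)=k-\sum_{i\in A(u)}\bigl(1-2^{-C_i}\bigr)+\Psi\ge\Psi.$$

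*Step 3: exponential growth.*

Put

$$Z(u)=\frac{\Psi(u)}{\ln2}+R(u)-2k(0)-\frac1\alpha\int_0^uk(y)\,dy.$$

By (5), Step 2 and $\alpha\ge12$,

$$Z\le\frac{\Psi}{\ln2}+\frac k\alpha\le\frac{1+2/\alpha}{\ln2}\,Y\le2m,\qquad Z'=Y-\frac k\alpha\ge\Bigl(1-\frac2\alpha\Bigr)Y.$$

Let $\theta=1-4/\alpha$, so that $\theta\le(1-2/\alpha)/(1+2/\alpha)$. Then $Z'\ge\theta k(0)/2$ and $Z'\ge\theta Z\ln2$.

Since $Z(0)=-2k(0)$, the first inequality gives $Z(u)\ge1$ for $u\ge6/\theta$. The second then gives $Z(u)\ge2^{\theta u-6}$ for those $u$. As $Z\le2m$, we get $\theta B\le\log_2m+7$. But $\theta B>(1-4/\alpha)(\alpha-1)>\alpha-5$. Hence $\alpha<\log_2m+12$, a contradiction. ∎

**Theorem 3.** *On identical platforms, $H_m\le\alpha_{\rm DM}(m)\le\log_2m+12$.*

*Proof.* Under DM, $C_i\le D_i\le D_j$ whenever $\tau_i$ has higher priority than $\tau_j$. Apply Lemmas 2 and 7. ∎

## 7 Uniform platforms and FTP schedulers

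On a uniform platform the slowest CPUs are freed first. Each new CPU may be much faster than all the earlier ones together, and then each stage adds almost 1 to $h(\pi)$. The next lemma shows that the required speedup never exceeds the number of stages.

**Lemma 8.** *If (1) holds for an FTP scheduler on a uniform platform, then no new-mode deadline is missed at any speedup $\alpha\ge m$.*

*Proof.* We show by induction on $k$ that a job of $\tau_i$ is active for at most $D_i/\alpha$ time units within stage $k$. Summing over the stages then bounds its response time by $mD_i/\alpha\le D_i$.

Assume the claim for the stages before $k$. A job of $\tau_i$ carried into stage $k$ was released no earlier than $t_k-(k-1)D_i/\alpha$. The next release of $\tau_i$ is therefore no earlier than

$$t_k+T_i-\frac{(k-1)T_i}{\alpha}\ge t_k+\frac{T_i}{\alpha}.$$

Regard each carried job as released at $t_k$ with its remaining work. Keep the jobs released during stage $k$, and stretch time by $\alpha$. Releases of $\tau_i$ are now at least $T_i$ apart, so we have a legal job sequence of $E_k$ on $\pi^k$ at the original speeds.

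Task priorities are unchanged by this transformation. Until the stage ends, the schedule of this sequence is therefore the stretched actual schedule. By (1), each of its jobs completes within $D_i$, which is $D_i/\alpha$ in actual time. ∎

**Theorem 4.** *Every uniform platform $\pi$ with $m$ CPUs satisfies*

$$h(\pi)\le\alpha_{\rm DM}(\pi)\le\alpha_{\rm FTP}(\pi)\le m.$$

*Over all such platforms, both $\alpha_{\rm DM}$ and $\alpha_{\rm FTP}$ have supremum exactly $m$.*

*Proof.* The inequalities follow from Lemmas 2 and 8. For $s_k=\rho^k$ with $\rho>1$, we have $h(\pi)\ge m(1-1/\rho)$. Let $\rho\to\infty$. ∎

## 8 Identical platforms and unrestricted schedulers

We now keep the enabling rule of AM-MSO and the priority of the rem-jobs, but allow any scheduling of the new-mode jobs on the freed CPUs. In particular we allow *processor sharing*: $k$ CPUs of speed $\alpha$ may serve jobs at any rates that are each at most $\alpha$ and total at most $\alpha k$.

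### 8.1 A scheduler for speedup $e$

**Lemma 9.** *Suppose that (1) holds on identical CPUs for an online scheduler $\mathcal S$. Then a deterministic online scheduler with processor sharing meets all new-mode deadlines at speedup $e$.*

*Proof.* For $U\in[0,1)$, consider the thresholds $b=e^{i+U}$ with $i=0,1,\dots$. For each threshold, simulate a copy of $\mathcal S$ on $K=\min(\lfloor b\rfloor,m)$ unit-speed CPUs. This copy receives the jobs released in the stages $k$ with $k\le b<ek$, each with its worst-case execution time.

For a fixed $U$, every job goes to exactly one copy. The jobs of that copy form a legal sequence of $E_K$. By (1), every copy meets all its deadlines.

On the real platform, serve each job at the average over $U$ of its simulated rate. This rate is at most 1, and it supplies the full execution time of the job between its release and its deadline. In stage $k$, only copies with $b<ek$ have received jobs. The total rate is therefore at most

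$$\int_0^1\sum_{i\ge0:\ e^{i+U}<ek}e^{i+U}\,dU=\int_0^{1+\ln k}e^y\,dy=ek-1.$$

These rates fit on $k$ CPUs of speed $e$.

The simulations change only when $U$ crosses the fractional part of one of $\ln1,\dots,\ln m$. So the average is a weighted sum of at most $m$ simulated schedules. It needs no knowledge of future releases, future stage times or actual execution times. ∎

**Observation 2 (Returning to $\mathcal S$).** Let $D_{\max}$ be the largest relative deadline. By time $t_m+D_{\max}$, only copies with $m$ CPUs have active jobs, and the total rate is at most $m$. From then on, send all new jobs to one fresh copy of $\mathcal S$ on $m$ CPUs. The total rate stays at most $2m<em$. After another $D_{\max}$, only the fresh copy remains.

**Observation 3 (Avoiding processor sharing).** At any speedup $\alpha=\beta e$ with $\beta>1$, ordinary preemptions suffice. Apply Lemma 9 with all release and stage times stretched by $\beta$, and compress the result back. Each job then completes within $D_i/\beta$. Divide time into quanta of length $q$. In each quantum, execute the work allotted in the previous one, using McNaughton's wrap-around rule [14]. This delays each job by at most $2q$, which is harmless for small $q$.

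### 8.2 Optimality of the constant

**Theorem 5.** *On identical platforms, speedup $e$ makes the enabling rule of AM-MSO safe under a deterministic online scheduler with processor sharing. For every $\alpha<e$ and all sufficiently large $m$, there is an application with EDF-based enabling whose new-mode jobs cannot be scheduled on the freed CPUs at speedup $\alpha$, even offline.*

*Proof.* The first statement is Lemma 9. For the second, we embed the instance of [10, 11] by means of Lemma 3.

Choose an integer $K$ and a number $c$ with $\alpha<c<(1/e+1/K)^{-1}$. Let $D_k=1/k$. Let $w_k=c/k$ for $k>K$, and $w_k=0$ otherwise. Since $\ln y\le y/e$,

$$\sum_{i=l}^kw_i\le c\Bigl(\frac1K+\ln\frac kl\Bigr)\le c\Bigl(\frac1K+\frac1e\Bigr)\frac kl<kD_l.$$

So (2) holds. Put $t_k=d-1/k$ for some $d>1$, and release one job of each task of $G_k$ at $t_k$.

All these jobs are due at $d$, and their total size is at least $c(H_m-H_K)-m\eta$. The $k$th freed CPU is available for $1/k$ time units before $d$, so the total capacity is $\alpha H_m$. For large $m$ and small $\eta$, the work exceeds the capacity. ∎

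## 9 Conclusion and open problems

Checking each enabled set against the CPUs that are currently free does not make an asynchronous mode change safe. Under EDF or DM, no speedup independent of $m$ restores safety. On identical platforms, a different scheduler during the transition does so at speedup $e$, and this constant is optimal. The table summarizes the bounds.

| Platform | Scheduler | Lower bound | Upper bound |
|---|---|---|---|
| identical | arbitrary FJP | unbounded for $m=2$ | none exists |
| identical | EDF | $(1-o(1))\ln m/\ln\ln m$ | $(1+o(1))\ln m/\ln\ln m$ |
| identical | DM | $H_m$ | $\log_2m+12$ |
| identical | arbitrary FTP | $H_m$ | $m$ |
| uniform, supremum over speeds | DM or arbitrary FTP | $m$ | $m$ |
| identical | best possible, with processor sharing | $e-o(1)$ | $e$ |

The EDF lower bound grows very slowly. The DM lower bound already exceeds 2 on four CPUs and $e$ on nine.

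Several questions remain open. For DM on identical platforms, the coefficient of $\ln m$ lies between 1 and $1/\ln2$. We do not know whether a logarithmic bound holds for FTP orders outside the scope of Lemma 7. On uniform platforms, we have not determined the speedup required by EDF or by the best scheduler. Finally, a protocol could keep the original speeds and delay the enabling of tasks instead, and the shortest safe delays are unknown.
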